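# Beyond rows and columns: optimal splittings of the image gradient for nonconvex ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for the nonconvex Alternating Direction Method of Multipliers (ADMM) usually need a surjective linear operator, and the gradient of an $N\times N$ image is not surjective. For their inertial ADMM (IADMM), Sun, Barrio, Rodríguez and Jiang keep two copies of the image, differentiating one along rows and the other along columns. The penalty required by their theory then grows like $N^2$. We ask for the best way to share the differences between the two copies, and prove that the optimal order is $N\log N$. For $d$ copies of a volume of dimension $d\ge3$, the optimal order is $N$. We also determine the optimal order for every memory budget between $d$ and $d+1$ copies.

## I. Introduction

Deblurring seeks an image $\tilde u$ from a noisy observation $\tilde f$ of $\tilde K\tilde u$. To preserve edges, one often solves

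$$\min_{\tilde u}\ \tfrac12\|\tilde K\tilde u-\tilde f\|^2+\sigma\|\nabla\tilde u\|_\varphi,\qquad \|v\|_\varphi:=\sum_e\varphi(v_e),\tag{1}$$

with a nonconvex $\varphi$ such as $|t|^q$, $0<q<1$. The standard theory of nonconvex ADMM [2]–[4] does not cover (1), because $\nabla$ is not onto [5].

Sun et al. [1] give the horizontal differences to one copy of the image and the vertical differences to another, and couple the copies quadratically. The resulting operator $\mathcal T$ satisfies

$$\|p\|\le\theta\|\mathcal T^*p\|\quad\text{for all }p,\tag{2}$$

with $\theta=1/(2\sin\frac{\pi}{2N})$. Their convergence condition asks for a penalty proportional to $\theta^2\sim N^2/\pi^2$. However, any partition of the grid edges into two forests makes $\mathcal T$ onto. *Which partition makes $\theta$ smallest?*

Splitting along lines is customary in imaging [6]. The closest earlier work is by Möllenhoff, Ye, Wu and Cremers [7], who compare forest partitions as preconditioners and prove rows and columns optimal in a large class. Their condition number is measured after each forest has been inverted exactly, so it does not involve $\theta$. Nash-Williams' theorem [8] determines how many forests are needed, without a spectral bound. The solution of the Kadison–Singer problem [9] gives bounded $\theta$ when sufficiently many copies are allowed. For two copies, we know of no earlier bound of smaller order than $N^2$.

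In this paper we show that the least $\theta^2$ has order $N\log N$ for images and $N$ in all higher dimensions. The logarithm comes from the recurrence of the planar lattice. Our building block is an evenly branching lattice tree. Such trees appear in the electrical proof of Pólya's theorem [10] and as consistent digital rays [11]. The new problem is to assemble them into $d$ well-conditioned forests that together contain every edge.

Section II collects the tools. Section III describes the algorithm and the new splitting, and Section IV states the results. Section V compares splittings, and Section VI concludes. The proofs are in the appendices.

## II. Mathematical tools

Let $d,N\ge2$ and $\Omega=\{0,\dots,N-1\}^d$. Its set $E$ of nearest-neighbor edges has $dN^{d-1}(N-1)$ elements, and $\nabla$ takes forward differences along them. Distance means $\ell^1$ distance unless stated otherwise. Outside Appendix F, the constants in $O(\cdot)$ and $\asymp$ depend only on $d$. Put

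$$G_2(n)=n\log(2n),\qquad G_d(n)=n\quad(d\ge3).$$

### A. Forests

For a finite graph with incidence operator $\mathcal T$, let $\theta$ be the least constant in (2). It is finite exactly for forests. It does not increase on passing to a subgraph, since $p$ can be extended by zero.

In a rooted forest, the *load* $s(y)$ is the number of descendants of $y$, including $y$. The following is a standard path bound (compare [12]).

**Lemma 1.** *In a finite rooted forest, $\theta^2\le\max_x\sum_y s(y)$, where $y$ runs over the non-root vertices of the path from $x$ to its root.*

The *level* of $y\in\mathbb N^d$ is $|y|=\sum_i y_i$, where $\mathbb N$ includes $0$.

**Lemma 2 (Radial tree).** *There is a spanning tree of $\mathbb N^d$, rooted at $0$, in which the parent of each $y\ne0$ has the form $y-e_i$ and every vertex has a child. Moreover, a vertex of level $\ell$ has $O\big((\frac{\ell'+1}{\ell+1})^{d-1}\big)$ descendants of level $\ell'\ge\ell$.*

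We also use König's theorem: a bipartite graph of maximum degree $k$ has a proper edge coloring with $k$ colors.

### B. Kurdyka–Łojasiewicz property

We write $\partial$ for the limiting subdifferential. The following is a special case of [13, Theorem 2.9].

**Lemma 3.** *Let $F$ be continuous and semialgebraic, and let $\{w^k\}$ be bounded. Suppose that, for some $c,C>0$ and all large $k$,*

$$F(w^k)-F(w^{k+1})\ge c\|w^{k+1}-w^k\|^2,\qquad \operatorname{dist}(0,\partial F(w^{k+1}))\le C\|w^{k+1}-w^k\|.$$

*Then $w^k$ converges to a critical point of $F$.*

## III. Nonconvex IADMM on a lifted grid

### A. Liftings and the algorithm

**Definition 1.** A *lifting* replaces each pixel by between $1$ and $2d$ copies. It replaces each edge $xy\in E$ by one edge joining a copy of $x$ to a copy of $y$. Its incidence operator is denoted by $\mathcal T$. An *$r$-copy splitting* is the special case in which $E$ is colored with $r$ colors and each color is placed on its own copy of $\Omega$.

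The bound $2d$ loses nothing, since copies that meet no edge can be discarded.

Distinguish one copy of each pixel. For a function $u$ on the lifting, let $u_1$ be the image formed by its values on these copies. Given $\beta>0$, define $K$ and $f$ by

$$Ku-f=\Big(\tilde Ku_1-\tilde f,\ \big(\beta(u(\hat x)-u_1(x))\big)_{\hat x}\Big),$$

where $\hat x$ runs over all copies of all pixels $x$. The lifted model is

$$\min_u\ \tfrac12\|Ku-f\|^2+\sigma\|\mathcal Tu\|_\varphi.\tag{3}$$

For rows and columns, this is the model of [1]. With

$$\mathcal L(u,v,p)=\tfrac12\|Ku-f\|^2+\sigma\|v\|_\varphi-\langle p,\mathcal Tu-v\rangle+\tfrac\delta2\|\mathcal Tu-v\|^2,$$

the IADMM of [1] reads

$$\begin{aligned}
\hat p^k&=p^k+\alpha(p^k-p^{k-1}),\\
v^{k+1}&\in\arg\min_v\mathcal L(u^k,v,\hat p^k),\\
u^{k+1}&=\arg\min_u\mathcal L(u,v^{k+1},\hat p^k),\\
p^{k+1}&=\hat p^k-\delta(\mathcal Tu^{k+1}-v^{k+1}).
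\end{aligned}\tag{4}$$

Here $\alpha\ge0$ and $\delta>0$. We allow arbitrary initial values $u^1,p^0,p^1$.

**Assumption 1.** We have $\|\tilde K\|_2\le1$, $\tilde K\mathbf 1\ne0$ and $\sigma>0$. The function $\varphi\ge0$ is continuous, coercive and semialgebraic.

### B. The funnel splitting

We color all edges of $\mathbb Z^d$ by the residues modulo $d$. Let $m$ be a positive multiple of $2d$, and put

$$J=(24d)^{d-1},\qquad \eta=6dJm,\qquad R=6d\eta,\qquad L=4R.$$

Thus $\eta$, $R$ and $L$ are fixed multiples of $m$. Write $x=(x_1,x')$.

**Step 1: orientation.** *Slab* $t$ is the set $tL\le x_d<(t+1)L$. Its lowest $m$ layers form its *base*. If the line $\mathbb Z\times\{x'\}$ lies in a base, put

$$a(x')=-m\sum_{i=2}^d(x_i\bmod m)\,m^{i-2}\tag{5}$$

and call $(a(x'),x')$ a *sink*. For other lines put $a(x')=-\infty$. Orient the edges by

$$x\to x-e_i\ \ (i\ge2),\qquad x\to x-e_1\ \text{ if }x_1>a(x'),\qquad x\to x+e_1\ \text{ if }x_1<a(x').$$

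Edges of the last kind are *reversed*. There is no directed cycle. Each vertex has one outgoing edge in each direction $i$, except that a sink has none in direction $1$.

**Step 2: background rule.** Let $\lambda(x)=(x_1\bmod2)+x_2+\dots+x_d$. The outgoing edge of $x$ in direction $i$ receives color $i+\lambda(x)$. A sink $z$ therefore lacks the color $1+\lambda(z)$.

**Step 3: funnels.** Put

$$b=(1,\dots,1)+e_1+e_d,\qquad \Pi x=(x_i-b_ix_d/2)_{i<d}.$$

Group the slabs into *blocks* of $J$ consecutive slabs, and give the blocks the $d$ colors cyclically. In each block, assign the $J$ vectors of $\{0,\eta,\dots,L-\eta\}^{d-1}$ bijectively to the slabs. Let $\omega_t$ be the vector of slab $t$. A *target* of this slab is a point $\zeta$ with

$$\zeta_d=tL,\qquad \Pi\zeta\in\omega_t+L\mathbb Z^{d-1},\qquad -m^d<\zeta_1\le0.\tag{6}$$

The coordinates of $\zeta$ are multiples of $dm$. Expanding $-\zeta_1/m$ in base $m$ gives a unique $x'\in\zeta'+[0,m)^{d-1}$ with $a(x')=\zeta_1$. Its digit $x_2\bmod m$ is a multiple of $d$, so $x_2$ can be raised by $0,\dots,d-1$ without a carry. This yields $d$ sinks with even first coordinates, on which $\lambda$ takes every residue modulo $d$.

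Let $z$ be the one that lacks the color $c$ of the block. Then $\|z+e_d-\zeta\|_\infty\le dm$. The set

$$\Phi=z+e_d+\{y\in\mathbb N^d:|y|\le R\}$$

is a *funnel of color $c$*, with levels measured from its apex $z+e_d$. Vertices in no funnel are *background vertices*.

**Step 4: recoloring.** We recolor the edges whose tails lie in $\Phi$. The edges of the translated radial tree, and the edge $z+e_d\to z$, receive color $c$. The others receive the remaining $d-1$ colors, in such a way that two of them with a common tail or a common head have different colors. Lemma 4 shows that this is possible.

## IV. Convergence analysis

### A. Main results

**Theorem 1 (Optimal splitting).** *For all $d,N\ge2$, the minimum of $\theta^2$ over the $d$-copy splittings of $\Omega$ satisfies*

$$\min\theta^2\asymp\begin{cases}N\log N,&d=2,\\ N,&d\ge3.\end{cases}$$

*The funnel splitting, with $m\asymp N^{1/d}$, attains this order on a translate of $\Omega$.*

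Duplicating pixels unevenly does not improve the order. More generally, the following holds.

**Theorem 2 (Memory against conditioning).** *Let $0\le\varepsilon\le1$ and $n=\min\{N,1/\varepsilon\}$, with $n=N$ if $\varepsilon=0$. Over all liftings with at most $(d+\varepsilon)N^d$ vertices, $\min\theta^2\asymp G_d(n)$.*

The next theorem turns these estimates into statements about the algorithm.

**Theorem 3 (Penalty).** *Consider any lifting with $\theta<\infty$.*

*(a) If Assumption 1 holds and $\delta>2(1+\alpha)(1+2d\beta^2)\theta^2$, every sequence generated by (4) converges to a critical point of $\mathcal L$.*

*(b) If $\delta<\theta^2/(4d+2\beta^{-2})$, then (4) has an orbit of period two for some instance satisfying Assumption 1. One can take $\tilde K=I$ and $\varphi$ even, with $\varphi(0)=0$, concave and increasing on $[0,\infty)$.*

Thus, for fixed $\alpha$ and $\beta$, the penalty that guarantees convergence on all images has order $N^2$ for rows and columns, and order $N\log N$ for the best two-copy splitting.

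The contribution lies in Theorems 1 and 2. Theorem 3 adapts standard arguments [2], [4]; tight bounds for $\alpha=0$ are in [4]. We prove it directly because Appendix C of [1] expresses $\mathcal Tu^k-v^k$ through the multiplier increment of the wrong iteration.

The proof of Theorem 1 has two parts.

**I.** Counting edges forces a tree with at least $N$ vertices. Its spectral gap is limited by the resistance of the lattice around its centroid. This resistance grows logarithmically when $d=2$.

**II.** In the construction, all colors drift in the direction $-b$ until they meet a funnel of their own color. Each funnel drains into a sink. König's theorem lets the other colors cross it on disjoint paths, so large loads occur only inside a color's own funnels.

### B. Technical lemmas

**Lemma 4.** *The construction is well defined, and each color class is a forest. Each funnel lies in its slab, and distinct funnels are at distance at least $R$. A funnel vertex $x$ has out-neighbors $x-e_i$ and in-neighbors $x+e_i$, $1\le i\le d$. A directed path never returns to a funnel it has left.*

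The *$c$-path* from a vertex follows the outgoing edges of color $c$ for as long as they exist.

**Lemma 5.** *There is $m_0=m_0(d)$ such that, for $m\ge m_0$, every $c$-path starting in $-\frac23m^d\le x_1\le-\frac13m^d$ ends after $O(L)$ steps.*

Take $m\ge m_0$, and let $Q$ be a translate of $\Omega$ in this region. The $c$-paths starting in $Q$ form a finite forest $\mathcal F_c$, rooted at their endpoints.

**Lemma 6.** *In $\mathcal F_c$, a non-root vertex outside the funnels of color $c$ has load $O(L)$. A vertex of level $\ell$ in a funnel of color $c$ has load $O(L^d/(\ell+1)^{d-1})$.*

## V. Comparison of splittings

| Lifting | $\theta^2$ for $d=2$ | $\theta^2$ for $d\ge3$ |
|---|---|---|
| Fewer than $d$ copies, $N\ge d$ | $\infty$ | $\infty$ |
| $d$ copies, coordinate lines | $\sim N^2/\pi^2$ | $\sim N^2/\pi^2$ |
| $d$ copies, optimal | $\asymp N\log N$ | $\asymp N$ |
| $(d+\varepsilon)N^d$ vertices, $1/N\le\varepsilon\le1$, optimal | $\asymp\varepsilon^{-1}\log(2/\varepsilon)$ | $\asymp\varepsilon^{-1}$ |
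| $d+1$ copies, stars | $\le1$ | $\le1$ |

The first row follows by counting edges. The last uses a familiar star decomposition: give the edge $\{x,x+e_i\}$ the color $\sum_jjx_j$ modulo $d+1$. Each component is then a star, on which $\mathcal T\mathcal T^*=I+\mathbf 1\mathbf 1^*$.

The elementary bound on the coupling error is the same for all liftings. For $\varphi=|t|^q$ with $0<q\le1$, subadditivity shows that the optimal values of (1) and (3) differ, per pixel, by at most $2d\max_{t\ge0}(2d\sigma t^q-\beta^2t^2/2)$. This tends to zero as $\beta\to\infty$.

The results concern orders of growth. The constants of the funnel splitting are large, and we report no experiments and claim no speedup at usual image sizes. Also, the regularizer in Theorem 3(b) depends on the lifting and the parameters, so that statement is not a lower bound for a fixed $|t|^q$.

## VI. Conclusion

With the least possible number of copies, splitting the gradient along coordinate lines loses a factor of order $N/\log N$ in the guaranteed penalty for images, and of order $N$ for volumes. The funnel splitting removes this loss, and no duplication of pixels with the same memory has a better order. The sharp constants remain open.

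## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $g=\mathcal T^*p$, and let $T_y$ be the set of descendants of $y$. On the edge from $y$ to its parent, $p$ equals $\pm\sum_{x\in T_y}g_x$. By Cauchy–Schwarz,

$$\|p\|^2\le\sum_{y\text{ non-root}}s(y)\sum_{x\in T_y}g_x^2.$$

Exchanging the sums gives the claim. ∎

*Lemma 2.* First let $d=2$. If $|y|=\ell$ and $2^j\le\ell<2^{j+1}$, give $y$ the parent $y-e_2$ when $y_1\le2(\ell-2^j)$, and $y-e_1$ otherwise.

Order each level by $y_1$. The parent map from level $2^j+t$ to the preceding level is monotone and onto, and it identifies only the positions $2t$ and $2t+1$. By induction on $t\le 2^j$, the first $t$ vertices of level $2^j-1$ have two descendants each at level $2^j-1+t$, and the others have one. So each vertex of level $2^j-1$ has exactly two descendants of level $2^{j+1}-1$.

Put $\kappa=(\ell'+1)/(\ell+1)$. Rounding $\ell+1$ down and $\ell'+1$ up to powers of two shows that a vertex $y$ of level $\ell$ has at most $4\kappa$ descendants $w$ of level $\ell'$. Apply this to the $y_2+1$ vertices of level $\ell$ whose second coordinate is at most $y_2$. By monotonicity, every such descendant $w$ of $y$ satisfies

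$$w_2+1\le4\kappa(y_2+1).\tag{7}$$

For $d>2$, write $y=(y_1,y')$ and apply the planar rule to $(y_1,|y'|)$. If it lowers the first coordinate, lower $y_1$. Otherwise replace $y'$ by its parent in dimension $d-1$. Every vertex has a child, by induction.

If $w$ descends from $y$, then $(w_1,|w'|)$ descends from $(y_1,|y'|)$, and $w'$ descends from $y'$. At level $\ell'$ there are at most $4\kappa$ choices of $(w_1,|w'|)$. By (7) and induction, each allows $O(\kappa^{d-2})$ choices of $w'$. ∎

## Appendix B: Proof of Lemma 4

Let $\Phi$ have sink $z$ and target $\zeta$ in slab $t$. Enlarge it to

$$\Phi^+=z+e_d+\Big\{y\in\mathbb Z^d:\ y_d\ge0,\ \ y_i\ge-d\ (i<d),\ \ \sum_iy_i\le R+d\Big\}.$$

This set lies within $\ell^\infty$ distance $R+d^2+dm\le3R/2$ of $\zeta$. Distinct targets are at $\ell^\infty$ distance at least $4R$. Hence $\Phi^+$ lies in slab $t$, at distance at least $R$ from every other funnel.

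The leading digit in (5) is $x_d\bmod m$. Therefore $a(x')\le z_1-m$ whenever $z_d<x_d<(t+1)L$. This gives the stated neighbors of funnel vertices. It also shows that no reversed edge has its tail or head in

$$U=\{x:\ z_d<x_d<(t+1)L,\ \ x_1>z_1-m\}\supset\Phi^+.$$

Since $x_d$ never increases, a directed path that leaves $U$ cannot return. Inside $U$, all its coordinates are nonincreasing. Both $\Phi$ and $\Phi^+$ are defined by lower bounds on the coordinates and an upper bound on their sum. Thus a directed path meets each of them in a single interval, if at all.

For Step 4, form the bipartite graph of tails and heads of the edges still to be colored. Every tail has degree $d-1$. A head in $\Phi$ has level less than $R$ and has a child in the radial tree, so its degree is at most $d-1$. A head outside $\Phi$ has exactly one negative coordinate relative to the apex, so its degree is $1$. König's theorem supplies the coloring.

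Each vertex now has at most one outgoing edge of each color. A monochromatic cycle would therefore be directed, which is impossible. ∎

## Appendix C: Proof of Lemma 5

*Background motion.* Fix $c$. The *type* of $x$ is $(x_1\bmod2,\,i)$, where $i\in\{1,\dots,d\}$ and $i\equiv c-\lambda(x)\pmod d$. At a background vertex, the $c$-path uses direction $i$.

Such a step lowers $\lambda$ by one, except that a step from type $(0,1)$ raises it by one. This holds whether or not the edge is reversed. The types therefore follow the cycle

$$(0,1)\to(1,d)\to(1,1)\to(0,2)\to\dots\to(0,d)\to(0,1),\tag{8}$$

and any other type enters this cycle within $d-2$ steps. One turn of the cycle has $d+2$ steps and uses direction $i$ exactly $b_i$ times. Consequently:

- **(B1)** Any $2d$ consecutive background steps use every direction.
- **(B2)** Any $k$ consecutive background steps use direction $i$ exactly $kb_i/(d+2)+O(1)$ times.

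*Crossing a slab.* A visit to a funnel lasts at most $R+1$ steps, since the level drops at each step. By Lemma 4 and (B1), $x_d$ drops by at least $R/(4d)$ between two funnel visits. So a path visits $O(1)$ funnels in a slab. By (B1) again, it spends $O(L)$ steps there.

*Capture.* Take the highest block of color $c$ lying entirely below the starting point. Unless the path ends earlier, it enters this block at a point $x^*$ and then leaves it, all within $O(L)$ steps. We show that it cannot leave.

A $c$-path that meets a funnel of color $c$ ends at the sink of that funnel. A path crossing the block must therefore use only background vertices there. By (B1), it takes at most $2dm$ steps in each base, and hence at most $2dJm$ reversed steps in the block. Since $\Pi b=0$, (B2) gives

$$\|\Pi x-\Pi x^*\|_\infty\le4dJm+O(1)\le\eta-dm\tag{9}$$

throughout the block, once $m$ is large.

By the choice of the vectors $\omega_t$, some slab $t$ of the block has a point $\zeta$ that satisfies the first two conditions in (6) and $\|\Pi\zeta-\Pi x^*\|_\infty\le\eta$. Its first coordinate is within $O(m)$ of that of the starting point. As $d\ge2$, the third condition in (6) holds for large $m$. So $\zeta$ is a target. Let $z$ be its sink.

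Choose a point $x$ of the path with $x_d=tL+4\eta$. Then $x-\zeta=2\eta b+(\Pi x-\Pi\zeta,\,0)$. By (9), the vector $y=x-z-e_d$ satisfies $\|y-2\eta b\|_\infty\le2\eta$. Hence $0\le y_i\le6\eta$ for all $i$, and $|y|\le R$. Thus $x$ lies in a funnel of color $c$, a contradiction. ∎

## Appendix D: Proof of Lemma 6

Call a vertex *marked* if it is a sink, a funnel vertex of level $R$, or a background vertex within distance $d$ of a funnel.

*Each directed path of $\mathcal F_c$ has $O(1)$ marked vertices.* The path has length $O(L)=O(m)$. By (5), two sinks either have first coordinates at least $m$ apart or are congruent modulo $m$. So the path meets $O(1)$ sinks. Targets are $L$-separated, so it comes within distance $d$ of $O(1)$ funnels.

Fix one such funnel $\Phi$. The path meets its level $R$ at most once. Write the background vertices within distance $d$ of $\Phi$ as $z+e_d+y$.

- Those with $y_d\ge0$ lie in $\Phi^+\setminus\Phi$. There, either some $y_i$ lies in $[-d,-1]$, or $\sum_i y_i$ lies in $[R+1,R+d]$. By Appendix B, the path meets this set in at most two background stretches, without reversed edges. By (B1), each coordinate, and also their sum, takes any given value $O(1)$ times on these stretches.
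- The others have $-d\le y_d<0$. From the first of them, the path cannot reach $\Phi$, and all other funnels are at distance at least $R-d>2d^2$. By (B1), within $2d^2$ steps it ends or has $y_d<-d$ permanently.

Both cases contribute $O(1)$ vertices.

*Loads before capture.* Let $x$ be either a non-root vertex outside the funnels of color $c$, or a vertex of level $R$ in such a funnel. No proper descendant of $x$ lies in a funnel of color $c$. From the subtree of $x$, delete every vertex other than $x$ that has no descendant at depth $d-2$. We claim that the remaining tree branches only at marked vertices.

An unmarked vertex in a funnel of another color has all its in-neighbors in that funnel. By Step 4, it has at most one child.

For an unmarked background vertex, all vertices within distance $d$ are background vertices. Each remaining child is thus reached by $d-2$ background steps, so its type lies on the cycle (8). The transition map is injective on this cycle. Two remaining children would therefore have the same type and use the same direction. Only a sink has two incoming edges in one direction, and sinks are marked. This proves the claim.

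Each branch of the remaining tree has length $O(L)$ and $O(1)$ branching points, and degrees are at most $2d$. The tree therefore has $O(1)$ leaves and $O(L)$ vertices. Every deleted vertex is within distance $d$ of it. Hence $s(x)=O(L)$.

*Loads after capture.* Let $x$ have level $\ell$ in a funnel of color $c$. By Lemma 2, it has $O((L/(\ell+1))^{d-1})$ descendants on each of the at most $R+1$ levels of that funnel. Paths enter the funnel only at level $R$, where each load is $O(L)$. Hence $s(x)=O(L^d/(\ell+1)^{d-1})$. ∎

## Appendix E: Proofs of Theorems 1 and 2

*Upper bound in Theorem 1.* Let $m$ be the least multiple of $2d$ with $m\ge m_0$ and $m^d\ge3N$. Then a translate $Q$ of $\Omega$ fits in the region of Lemma 5, and $L^d\asymp N$. Every edge of $Q$ of color $c$ belongs to $\mathcal F_c$. Lemmas 1, 5 and 6 give

$$\theta^2=O\Big(L^2+L^d\sum_{\ell=0}^R(\ell+1)^{1-d}\Big)=O(G_d(N)).$$

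*Upper bound in Theorem 2.* If $n=N$, use Theorem 1. Otherwise put $k=\lceil d2^d/\varepsilon\rceil$. Cover $\{0,\dots,N-1\}$ by consecutive intervals of $k+1$ points that overlap at their endpoints, the last possibly shorter. Their sizes sum to at most $N(1+1/k)$.

The products of these intervals are boxes. Assign each edge to one box containing it, and give each box its own $d$ copies, split by Theorem 1. The number of vertices is at most

$$dN^d(1+1/k)^d\le dN^d(1+2^d/k)\le(d+\varepsilon)N^d.$$

After discarding isolated copies, we have a lifting with $\theta^2=O(G_d(k+1))=O(G_d(n))$.

*Lower bounds.* It suffices to treat Theorem 2, and we may assume that the lifting is a forest. Its number of components is at most

$$(d+\varepsilon)N^d-|E|\le(d+1)N^d/n.$$

Since $|E|\ge dN^d/2$, some component $T$ has at least $n/3$ edges. Let $o$ be a centroid of $T$, and let $B$ be a largest component of $T-o$. Degrees are at most $2d$, so $n/(6d)\le|B|\le|T|/2$.

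Let $g$ be a function on $T$ supported in $B$, with mean $\bar g$. Cauchy–Schwarz gives $\|g-\bar g\|^2\ge\|g\|^2/2$. Writing $g-\bar g=\mathcal T^*p$ on $T$ and using (2) gives $\|g-\bar g\|\le\theta\|\mathcal Tg\|$. Thus

$$\|g\|^2\le2\theta^2\|\mathcal Tg\|^2.\tag{10}$$

The choice $g=\mathbf 1_B$ yields $\theta^2\ge|B|/2$. This settles $d\ge3$, and also $d=2$ when $|B|<8$.

Now let $d=2$ and $\rho=\lfloor\sqrt{|B|/8}\rfloor\ge1$. Put $\gamma_j=\sum_{i=1}^j1/i$. At a vertex of $B$ whose pixel is at distance $j$ from the pixel of $o$, set $g=\gamma_{\min(j,\rho)}$.

At most $8j+4$ grid edges join distance $j$ to distance $j+1$, and each is lifted once. Therefore

$$\|\mathcal Tg\|^2\le\sum_{j<\rho}\frac{8j+4}{(j+1)^2}\le8\gamma_\rho.$$

Each vertex of $B$ has its own edge toward $o$. So at most $\sum_{j<\rho}(8j+4)=4\rho^2\le|B|/2$ of them lie at distance less than $\rho$. Hence $\|g\|^2\ge|B|\gamma_\rho^2/2$. By (10),

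$$\theta^2\ge\frac{|B|\gamma_\rho}{32}\asymp|B|\log(2|B|).$$

Since $|B|\ge n/12$, the claim follows. ∎

## Appendix F: Proof of Theorem 3

Following [4], put $h(\xi)=\min\{\frac12\|Ku-f\|^2:\mathcal Tu=\xi\}$. Assumption 1 gives $\operatorname{Null}K\cap\operatorname{Null}\mathcal T=\{0\}$, so the minimizer is unique and affine in $\xi$. The function $h$ is a nonnegative convex quadratic. Its Hessian $H$ satisfies

$$\langle\xi,H\xi\rangle=\min\{\|Ku\|^2:\mathcal Tu=\xi\}.$$

Let $\Lambda=\|H\|_2$. The least-norm right inverse of $\mathcal T$ has norm $\theta$, and $\|K\|_2^2\le1+2d\beta^2$. When $\tilde K=I$, we also have $\|u\|^2\le(4d+2\beta^{-2})\|Ku\|^2$. Thus

$$\Lambda\le(1+2d\beta^2)\theta^2,\qquad\text{and}\qquad\Lambda\ge\frac{\theta^2}{4d+2\beta^{-2}}\ \text{ if }\tilde K=I.\tag{11}$$

With $\xi^k=\mathcal Tu^k$, the last two lines of (4) say that $u^{k+1}$ attains $h(\xi^{k+1})$ and that

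$$p^{k+1}=\nabla h(\xi^{k+1})=\hat p^k-\delta(\xi^{k+1}-v^{k+1}).\tag{12}$$

**(a)** By (11), $\delta>2(1+\alpha)\Lambda$. Put $\Delta_k=\|\xi^k-\xi^{k-1}\|$, $r^k=\xi^k-v^k$ and $\mathcal L_k=\mathcal L(u^k,v^k,p^k)$. For $k\ge4$, (12) gives

$$\|p^k-p^{k-1}\|\le\Lambda\Delta_k,\qquad\delta\|r^k\|\le\Lambda(\Delta_k+\alpha\Delta_{k-1}).\tag{13}$$

The four lines of (4) change $\mathcal L$ by at most $\alpha\Lambda\Delta_k\|r^k\|$, $0$, $-\frac\delta2\Delta_{k+1}^2$ and $\delta\|r^{k+1}\|^2$, respectively. With $\kappa=\Lambda^2/\delta$, it follows that

$$\mathcal L_{k+1}\le\mathcal L_k-\tfrac\delta2\Delta_{k+1}^2+\kappa(c_0\Delta_{k+1}^2+c_1\Delta_k^2+c_2\Delta_{k-1}^2),$$

where $c_0=1+\alpha$, $c_1=2\alpha+\frac32\alpha^2$ and $c_2=\frac12\alpha^2$. These sum to at most $2(1+\alpha)^2$, so $3\gamma:=\delta/2-\kappa(c_0+c_1+c_2)>0$.

Regard $\mathcal L$ as a function of $(\xi,v,p)$, with $h$ as its data term. For $w^k=(\xi^k,v^k,p^k,\xi^{k-1},\xi^{k-2})$, the expression

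$$F(w^k)=\mathcal L_k+(\kappa c_1+\kappa c_2+2\gamma)\Delta_k^2+(\kappa c_2+\gamma)\Delta_{k-1}^2$$

defines a continuous semialgebraic function with

$$F(w^k)-F(w^{k+1})\ge\gamma(\Delta_{k+1}^2+\Delta_k^2+\Delta_{k-1}^2).$$

By (13), this gives the first inequality of Lemma 3. At iterate $k+1$, the optimality conditions show that $\partial\mathcal L$ contains

$$\big(\delta r^{k+1},\ -\delta r^{k+1}-\delta(\xi^{k+1}-\xi^k),\ -r^{k+1}\big).$$

Together with (13), this gives the second inequality. Finally,

$$F(w^k)\ge\mathcal L_k\ge h(v^k)+\sigma\|v^k\|_\varphi+\tfrac{\delta-\Lambda}2\|r^k\|^2,$$

so $\{w^k\}$ is bounded. By Lemma 3 it converges, and so does $u^k$. The limit satisfies $\mathcal Tu=v$, $K^*(Ku-f)=\mathcal T^*p$ and $-p\in\sigma\partial\|v\|_\varphi$.

**(b)** Take $\tilde K=I$ and $\sigma=1$. Then $H$ is positive definite, and $A=\Lambda/\delta>1$ by (11). Let $w$ be a unit vector with $Hw=\Lambda w$, and put

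$$\tau=\frac1{1+2(1+\alpha)A},\qquad\mu=\delta\tau(2+A)\in(0,\delta).$$

Choose an image $g$ with distinct positive differences, such as a generic small perturbation of $\sum_ix_i$. Number the edges $e=1,\dots,|E|$ in increasing order of $(\nabla g)_e$. Set

$$\bar p_e=-3\mu(|E|+1-e),\qquad\tilde f=Mg,\qquad\bar v=\nabla\tilde f+H^{-1}\bar p.$$

Take $M$ so large that $\bar v_1>1$ and $\bar v_{e+1}-\bar v_e\ge3$. Since $h$ vanishes at $\nabla\tilde f$, we have $\nabla h(\bar v)=\bar p$.

Define $\varphi'(t)=-\bar p_e-\mu(t-\bar v_e)$ for $|t-\bar v_e|\le1$. Interpolate linearly between these intervals, and extend by constants to the rest of $(0,\infty)$. This function is positive, with slopes in $[-\mu,0]$. Let $\varphi$ be the even function with this derivative and $\varphi(0)=0$. It has all the required properties. Since $\mu<\delta$, the $v$-subproblem is strictly convex.

Now set

$$v^k=\bar v+(-1)^kw,\qquad\xi^k=\bar v+(-1)^k\tau w,\qquad p^k=\bar p+(-1)^k\Lambda\tau w,$$

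and let $u^k$ attain $h(\xi^k)$. The definition of $\tau$ gives (12). The definition of $\mu$ gives, coordinatewise,

$$-\hat p^k+\delta(\xi^k-v^{k+1})=-\bar p-\mu(v^{k+1}-\bar v)=\varphi'(v^{k+1}),$$

which is the optimality condition for $v^{k+1}$. This is an orbit of (4) of period two. ∎
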